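\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{assumptionH}{Assumption H}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\allowdisplaybreaks

\title{Limit theorems and their converses for functionals\\ of powers of a periodogram}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study weighted integrals of the $k$th power of a tapered periodogram. For square-summable linear filters of processes with bounded cumulant spectra and a continuous fourth-order spectrum, $k$ is any positive integer. For Gaussian processes, $k>1/2$ is real, and $k>0$ is allowed if the taper is smooth. We prove joint asymptotic normality, with a corrected covariance, when a product of local averages of the weight and of the filter's squared gain converges in $L_2$. If the weight is nonnegative and the spectral density is comparable to the squared gain, this condition is also necessary for that limit. In the same setting, for $k>1/2$ and under a regularity condition, we characterize normality when the variance is of larger order than $1/T$. Strong power singularities lead to a noncentral limit theorem.
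\end{abstract}

\section{Introduction}

Let $Y(t)$, $t\in\mathbb Z$, be a nonzero real strictly stationary process with mean zero. We regard $\Lambda=(-\pi,\pi]$ as a circle, and equip $\Sigma_r=\{\gamma\in\Lambda^r:\sum\gamma_j=0\}$ with the measure $d\gamma=d\gamma_1\cdots d\gamma_{r-1}$.

\begin{assumption}\label{a1}
All moments of $Y(t)$ are finite and, for every $r\ge2$,
\[
\cum(Y(t_1),\dots,Y(t_r))=\int_{\Sigma_r}f_r(\gamma)e^{i\sum t_j\gamma_j}\,d\gamma,
\qquad f_r(\gamma)=g_r(\gamma)\,a(\gamma_1)\cdots a(\gamma_r).
\]
Here $a\in L_2(\Lambda)$, $a(-\lambda)=\overline{a(\lambda)}$, each $g_r$ is bounded, and $g_4$ is continuous at $(\lambda,-\lambda,\mu,-\mu)$ for almost all $(\lambda,\mu)$.
\end{assumption}

Put $F=|a|^2$. The spectral density $f(\lambda)=f_2(\lambda,-\lambda)$ satisfies $f\le CF$. The choice $a=1$ covers processes with bounded continuous spectral densities of all orders. A general $a$ covers their square-summable linear filters, which may have long memory. Every Gaussian process with a spectral density is included, and for such a process we always take $a=\sqrt f$, so that $F=f$.

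The process is observed at $t=-T,\dots,T$, and the data are multiplied by a taper.

\begin{assumptionH}
The function $h:\mathbb R\to[0,\infty)$ is even, has bounded variation, vanishes outside $[-1,1]$, and $\int h>0$.
\end{assumptionH}

With $H_T=\sum_t h^2(t/T)$ and a real weight $\varphi\in L_1(\Lambda)$, define
\[
I_T(\lambda)=\frac1{2\pi H_T}\Bigl|\sum_{t}h(t/T)Y(t)e^{-it\lambda}\Bigr|^2,
\qquad
J_{k,T}(\varphi)=\int_\Lambda\varphi(\lambda)I_T^k(\lambda)\,d\lambda .
\]
We write $J^\circ_{k,T}(\varphi)=J_{k,T}(\varphi)-EJ_{k,T}(\varphi)$.

For $k=1$ these are Toeplitz quadratic forms. Central limit theorems for them are known under power bounds \cite{FT}, integrability conditions \cite{Av} and an implicit trace condition \cite{GS}. Noncentral limits were found in \cite{TT}; see the survey \cite{GT}. Our interest is in $k\ne1$, where the functional is no longer a quadratic form.

Integrals of nonlinear functions of a Gaussian periodogram were considered in \cite{Ta,vS,DC}, and integer powers under summability of cumulants in \cite{Ch,MH}. For sums over Fourier frequencies, \cite{FMS} proves a central limit theorem for short-memory linear processes, and \cite{Fa} gives moment bounds that allow long memory. Such sums and the corresponding integrals have different asymptotic variances \cite{DC}. For independent data, there are limit theorems for real trigonometric polynomials \cite{AP} and for all positive powers of the periodogram of random signs \cite{CFZ}.

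The closest work is Sakhno's paper \cite{Sa}. For integer $k$ it states joint asymptotic normality of the $J_{k,T}(\varphi)$ in two settings. In the first, all spectral densities and weights are bounded and continuous. In the second, $Y$ is Gaussian, $f\in L_p$, $\varphi\in L_q$ and $1/q+k/p=1/2$.

We replace both sets of hypotheses by a single weaker one and correct the limit covariance. For $\varphi\ge0$ and $f\asymp F$, we show that the new hypothesis is necessary, for non-Gaussian processes as well. We then describe what happens when it fails, under additional conditions stated below. In the Gaussian case noninteger powers are included.

\section{Results and discussion}

Call $k$ \emph{admissible} in each of the following cases:
\begin{itemize}
\item $k$ is a positive integer;
\item $Y$ is Gaussian and $k>1/2$;
\item $Y$ is Gaussian, $h\in C^\infty(\mathbb R)$ and $k>0$.
\end{itemize}
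For $\delta>0$ let $[q]_\delta(\lambda)=(2\delta)^{-1}\int_{-\delta}^{\delta}q(\lambda+y)\,dy$, and let $\mathcal Mq=\sup_\delta[|q|]_\delta$. To a pair $(k,\varphi)$ we attach
\[
W_\delta=[|\varphi|]_\delta\,[F]_\delta^{\,k},\qquad
A(\delta)=\|W_\delta\|_2,\qquad
A^*(\delta)=\sup_{\delta'\ge\delta}A(\delta'),\qquad
B(\delta)=\delta^{1/2}\|W_\delta\|_\infty .
\]
These quantities are finite, and $W_\delta\to|\varphi|F^k$ almost everywhere as $\delta\to0$.

\begin{assumption}\label{a2}
$W_\delta\to|\varphi|F^k$ in $L_2(\Lambda)$ as $\delta\to0$. Equivalently, the functions $W_\delta^2$ are uniformly integrable.
\end{assumption}

Let $\rho(y)=\int h^2(t)\cos(ty)\,dt\big/\int h^2$ and $e_n=\int_{\mathbb R}\rho^{2n}(y)\,dy$. In particular, $e_1=2\pi\int h^4/(\int h^2)^2$. Define
\begin{align}
\sigma(k,\varphi;l,\psi)={}&\Gamma(k+1)\Gamma(l+1)\Bigl[\sum_{n\ge1}\binom kn\binom ln e_n
\int_\Lambda\varphi(\lambda)\{\psi(\lambda)+\psi(-\lambda)\}f^{k+l}(\lambda)\,d\lambda\notag\\
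&+kl\,e_1\int_{\Lambda^2}\varphi(\lambda)\psi(\mu)f^{k-1}(\lambda)f^{l-1}(\mu)
f_4(\lambda,-\lambda,\mu,-\mu)\,d\lambda\,d\mu\Bigr],\label{sigma}
\end{align}
where the last term is omitted if $Y$ is Gaussian.

\begin{theorem}\label{t1}
Let Assumptions \ref{a1} and H hold. Let $k_1,\dots,k_m$ be admissible, and let each pair $(k_i,\varphi_i)$ satisfy Assumption \ref{a2}. Then, as $T\to\infty$:
\begin{enumerate}
\item[(1)] $EJ_{k_i,T}(\varphi_i)\to\Gamma(k_i+1)\int_\Lambda\varphi_if^{k_i}$; for this, convergence in $L_1$ suffices in Assumption \ref{a2};
\item[(2)] $T\cov(J_{k_i,T}(\varphi_i),J_{k_j,T}(\varphi_j))\to\sigma_{ij}:=\sigma(k_i,\varphi_i;k_j,\varphi_j)$;
\item[(3)] $T^{1/2}(J^\circ_{k_i,T}(\varphi_i))_{i\le m}\xrightarrow{D}N(0,(\sigma_{ij}))$.
\end{enumerate}
\end{theorem}

For the converses we need $f\ge cF$ with some $c>0$. This is automatic for Gaussian processes and for linear processes with i.i.d.\ innovations.

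\begin{theorem}\label{t2}
Let Assumptions \ref{a1} and H hold with $f\ge cF$. Let $k$ be admissible, and let $\varphi\in L_1(\Lambda)$ be nonnegative and nonzero.
\begin{enumerate}
\item[(1)] The following are equivalent: $T^{1/2}J^\circ_{k,T}(\varphi)$ is tight; $\var J_{k,T}(\varphi)=O(1/T)$; the function $A$ is bounded.
\item[(2)] Assumption \ref{a2} holds if and only if $\varphi f^k\in L_2(\Lambda)$ and
$T^{1/2}J^\circ_{k,T}(\varphi)\xrightarrow{D}N(0,\sigma(k,\varphi;k,\varphi))$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{t3}
In the setting of Theorem \ref{t2}, let $k>1/2$ and $A^*(\delta)=O(A(\delta))$ as $\delta\to0$. Suppose that $A$ is unbounded or that $Y$ is Gaussian. Then
\[
\var J_{k,T}(\varphi)\asymp T^{-1}A^2(1/T).
\]
Moreover, $J^\circ_{k,T}(\varphi)/\sqrt{\var J_{k,T}(\varphi)}\xrightarrow{D}N(0,1)$ if and only if $B(\delta)/A(\delta)\to0$ as $\delta\to0$.
\end{theorem}

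The last theorem identifies the limit for a strong power singularity. For $0\le\alpha<1$, let $\mathcal Z$ be the centered complex Gaussian process on $\mathbb R$ with $\mathcal Z(-y)=\overline{\mathcal Z(y)}$ and
\[
E\mathcal Z(y)\overline{\mathcal Z(y')}=\frac1{2\pi\int h^2}\int_{\mathbb R}|z|^{-\alpha}\hat h(y-z)\hat h(y'-z)\,dz,
\qquad \hat h(z)=\int h(t)e^{-itz}dt .
\]

\begin{theorem}\label{t4}
Let Assumptions \ref{a1} and H hold, and let $k$ be admissible. Suppose that $F\le C|\lambda|^{-\alpha}$ and $|\varphi|\le C|\lambda|^{-\beta}$ on $\Lambda$, and that $f\sim|\lambda|^{-\alpha}$ and $\varphi\sim|\lambda|^{-\beta}$ as $\lambda\to0$. If $0\le\alpha<1$, $\beta<1$ and $\vartheta:=k\alpha+\beta>1/2$, then
\[
T^{1-\vartheta}J^\circ_{k,T}(\varphi)\xrightarrow{D}
\lim_{L\to\infty}\int_{-L}^L|y|^{-\beta}\bigl(|\mathcal Z(y)|^{2k}-E|\mathcal Z(y)|^{2k}\bigr)dy .
\]
The limit in $L$ exists in mean square. It is not normal if $k>1/2$.
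\end{theorem}

\begin{remark}
If $a=1$, Assumption \ref{a2} says only that $\varphi\in L_2$. In general it holds when $\mathcal M\varphi\,(\mathcal MF)^k\in L_2$. By the maximal theorem, this is so if $F\in L_p$, $\varphi\in L_q$, $p>1$ and $1/q+k/p\le1/2$. Thus Theorem \ref{t1} covers both settings of \cite{Sa}, although we do not prove the rate for higher cumulants stated there.

Two statements of \cite{Sa} need correction. First, its covariance contains only the term $n=1$ of the series in \eqref{sigma}. Chen, Fang and Zhang \cite{CFZ} observed that it gives zero for $k=2$, $\varphi=1$ and untapered random signs, whereas $2T\var(2\pi J_{2,T}(1))\to16/3$. They obtained the correct series for that model. Formula \eqref{sigma}, with $e_1=\pi$ and $e_2=2\pi/3$, gives $16/3$. Second, $\min k_i$ in \cite[Theorem 6]{Sa} must be replaced by $\max k_i$. To see this, apply Theorem \ref{t2} with $\varphi=1$, $k=k_2>k_1$ and $f\in L_{2k_1}\setminus L_{2k_2}$.
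\end{remark}

\begin{remark}\label{r2}
Let $f\asymp F$ and $k>1/2$. We give three applications.

(a) Let $\varphi=1$. For $\delta\le\delta'$ we have $[F]_{\delta'}\le2[[F]_\delta]_{2\delta'}$, so $A^*\le2^kA$. The theorems therefore cover every spectral density. If $f\in L_{2k}$, Theorem \ref{t1} applies. Otherwise $T\var J_{k,T}(1)\to\infty$, and the standardized functional is asymptotically normal exactly when
$\delta\sup_\lambda[f]_\delta^{2k}=o(\int[f]_\delta^{2k})$.

(b) The weight $\varphi=f^{-k}$ occurs in goodness-of-fit testing \cite{DC}. For it, $W_\delta$ is uniformly bounded precisely when $f$ belongs to the Muckenhoupt class $A_{1+1/k}$. Hence Theorem \ref{t1} applies to $f\asymp|\lambda|^{-2d}$ for all $0\le d<1/2$. The integrability condition of \cite{Sa} requires $d<1/(4k)$.

(c) If $f\asymp|\lambda|^{-\alpha}$ and $\varphi\asymp|\lambda|^{-\beta}$ with $\alpha,\beta<1$, then $W_\delta\asymp(|\lambda|+\delta)^{-\vartheta}$ for $\delta\le\pi$, where $\vartheta=k\alpha+\beta$. Theorem \ref{t1} applies for $\vartheta<1/2$. For $\vartheta=1/2$ the limit is normal and the variance has order $T^{-1}\log T$. For $\vartheta>1/2$ asymptotic normality fails.
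\end{remark}

\begin{remark}\label{r3}
For general tapers the restriction $k>1/2$ is sharp. Let $h=1_{[-1,1]}$ and $\varphi=1_{[2,3]}$, and let $Y$ be Gaussian with a smooth $f$ supported in $[-1,1]$. Then Assumption \ref{a2} holds and $\sigma=0$, but $\var J_{k,T}(\varphi)\ge cT^{-2k}$ for $0<k\le1/2$. We prove this at the end of the paper.

The converses need a sign condition, since $J_{k,T}(\varphi)=0$ for odd $\varphi$. As in \cite{Sa}, centering at the limit in Theorem \ref{t1}(1) requires the separate hypothesis that the bias is $o(T^{-1/2})$.
\end{remark}

\section{Proofs}

We use the formula for cumulants of products \cite{LS} and, in the Gaussian case, the diagram formula and truncation of Hermite expansions as in \cite{BM}. All the resulting terms are controlled by one positive operator. We estimate its norms by local masses, a device familiar from trace ideal criteria \cite{Lu}. Lemma \ref{l2} combines a case of the generalized H\"older inequality \cite{Fi} with the contraction idea of \cite{NP}.

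Throughout, $T$ is large and $C,c>0$ do not depend on $T$. The constants in the inequalities of Lemmas \ref{l1} and \ref{l3}, and in \eqref{lower}, do not depend on the weight either. When needed, the weight is shown in square brackets, as in $W_\delta[\varphi]$. Put
\[
Z(\lambda)=\frac{\sum_th(t/T)Y(t)e^{-it\lambda}}{\sqrt{2\pi H_T}},\qquad
D(y)=\frac{\sum_th(t/T)\cos(ty)}{\sqrt{2\pi H_T}} .
\]
Then $I_T(\lambda)=Z(\lambda)Z(-\lambda)$ and
\begin{equation}\label{K}
K(\lambda_1,\dots,\lambda_r):=\cum(Z(\lambda_1),\dots,Z(\lambda_r))=\int_{\Sigma_r}f_r(\gamma)\prod_jD(\lambda_j-\gamma_j)\,d\gamma .
\end{equation}
Summation by parts and the positivity of $h$ give, respectively,
\begin{equation}\label{D}
|D(y)|\le C\sqrt T(1+T|y|)^{-\nu}\ \ (y\in\Lambda),\qquad D(y)\ge c\sqrt T\ \ (|y|\le1/T).
\end{equation}
Here $\nu=1$ in general, and $\nu$ is arbitrary if $h$ is smooth. Fix $\nu\ge1$ with $k\nu>1/2$ for all powers involved. Set $\kappa=\min(1,k\nu)$, $\eta=(2\kappa-1)/4>0$ and
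\[
V_T=T^{-1/2}\sum_{j\ge0}2^{-\eta j}A(2^j/T),\qquad V_T^*=T^{-1/2}A^*(1/T).
\]
Clearly $V_T\le CV_T^*$. We shall also use that $W_\delta\le CW_{\delta'}$ for $\delta\le\delta'\le2\delta$.

Let
\[
u_\lambda(\gamma)=F^{1/2}(\gamma)\max_\pm|D(\lambda\pm\gamma)|,\qquad w(\lambda)=|\varphi(\lambda)|\,\|u_\lambda\|^{2k},
\]
where an unmarked norm is a Hilbert space norm. Write $x=(\lambda,\omega)\in\Lambda^2$ and $dx=d\lambda\,d\omega/2\pi$. For any measurable family $b_x\in L_2(\Lambda)$ with $|b_x|\le u_\lambda$, define
\begin{equation}\label{Q}
v_x=\frac{b_x}{\|b_x\|},\quad M(dx)=|\varphi(\lambda)|\,\|b_x\|^{2k}dx,\quad
Q=\int\langle\cdot,v_x\rangle v_x\,dM,\quad \tau=\int\|v_x\|_{\ell_4}^2\,dM .
\end{equation}
Points with $b_x=0$ carry no mass. We identify $v_x$ with its sequence $(v_x(t))_{t\in\mathbb Z}$ of coefficients in the orthonormal trigonometric basis.

Choose $\delta_0=2\pi2^{-n}\in(1/(2T),1/T]$, and put $\delta_j=2^j\delta_0$ for $0\le j\le n$. For $q\ge0$, let $\|q\|_{p,j}$ be the $\ell_p$ norm of the numbers $\int_\Delta q$, where $\Delta$ runs over the dyadic arcs of length $\delta_j$. Then
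\[
\|q\|_{p,0}\le\|q\|_{p,j}\le2^{j(1-1/p)}\|q\|_{p,0}.
\]

\begin{lemma}\label{l1}
\begin{enumerate}
\item[(a)] $\|Q\|_\HS+\tau+\|w\|_{2,0}\le CV_T$ and $\|w\|_1\le C\sum_{j\ge0}2^{-j/2}\|W_{2^j/T}\|_1$.
\item[(b)] For every $j_0\ge0$, \ $\tau\le C\bigl(2^{j_0}T^{-1/2}\|w\|_1+2^{-\eta j_0}V_T^*\bigr)$.
\item[(c)] If $B(\delta)=o(A^*(\delta))$, then $\|Q\|_\op=o(V_T^*)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $u_\lambda=\sum_ju_{\lambda,j}$ and $b_x=\sum_jb_{x,j}$. The $j$th piece is the restriction to the set $\delta_{j-1}<\min_\pm|\gamma\pm\lambda|\le\delta_j$, with no lower bound for $j=0$. Since $F$ is even, \eqref{D} gives
\[
\|u_{\lambda,j}\|^2\le C2^{-\nu j}[F]_{\delta_j}(\lambda).
\]
Put
\[
w_j=|\varphi|[F]_{\delta_j}^k,\qquad
q_j(\lambda)=|\varphi(\lambda)|\int\|b_x\|^{2k-2}\|b_{x,j}\|^2\frac{d\omega}{2\pi}\le w(\lambda).
\]
We claim that
\begin{equation}\label{qj}
w\le C\sum_j2^{-\kappa j}w_j,\qquad q_j\le C2^{-\kappa j}(w_j+w).
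\end{equation}
For $k\le1$, use subadditivity of $s^k$ and the bound $\|b_x\|^{2k-2}\|b_{x,j}\|^2\le\|u_{\lambda,j}\|^{2k}$. For $k>1$ we have $\kappa=1$; use Jensen's inequality and $s^{k-1}s'\le s^k+s'^k$.

For an arc $\Delta$ of length $\delta_j$, the definition of the averages gives $\int_\Delta w_j\le C\delta_j\inf_\Delta W_{2^{j+1}/T}$. With \eqref{qj}, this proves the bound for $\|w\|_1$. Denote by $A_j,B_j$ the values of $A,B$ at $2^{j+1}/T$. The same inequality gives
\[
\|w_j\|_{2,j}\le C\delta_j^{1/2}A_j,\qquad \|w_j\|_{\infty,j}\le C\delta_j^{1/2}\min(A_j,B_j).
\]
Since $\kappa-1/2=2\eta$, it follows from \eqref{qj} that $\|w\|_{2,0}\le CV_T$ and
\begin{equation}\label{mass}
\|q_j\|_{2,j}\le C2^{-2\eta j}(T^{-1/2}A_j+V_T),\qquad
\|w\|_{\infty,0}\le CT^{-1/2}\sum_j2^{-2\eta j}\min(A_j,B_j).
\end{equation}

Let $Q_j=\int|\varphi|\,\|b_x\|^{2k-2}\langle\cdot,b_{x,j}\rangle b_{x,j}\,dx$. By the Cauchy--Schwarz inequality, $Q\le C\sum_j2^{\eta j}Q_j$ in the operator order. The part of $Q_j$ coming from $\lambda$ in a dyadic arc $\Delta$ of length $\delta_j$ is positive and has trace $\int_\Delta q_j$. It acts on functions supported in $3\Delta\cup(-3\Delta)$, where $3\Delta$ is the concentric triple of $\Delta$. Each of these sets meets a bounded number of the others. Hence
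\[
\|Q\|_\HS\le C\sum_j2^{\eta j}\|q_j\|_{2,j},\qquad \|Q\|_\op\le C\sum_j2^{\eta j}\|q_j\|_{\infty,j}.
\]
The Hausdorff--Young and H\"older inequalities give $\|b_{x,j}\|_{\ell_4}\le C\delta_j^{1/4}\|b_{x,j}\|$. Therefore
\[
\tau\le C\sum_j2^{\eta j}\delta_j^{1/2}\|q_j\|_1\le C\sum_j2^{\eta j}\|q_j\|_{2,j}.
\]
Now (a) follows from \eqref{mass}. In each of these sums, the terms $j>j_0$ contribute at most $C2^{-\eta j_0}V_T^*$. For $j\le j_0$ use $q_j\le w$. This proves (b), and also
\[
\|Q\|_\op\le C\bigl(4^{j_0}\|w\|_{\infty,0}+2^{-\eta j_0}V_T^*\bigr).
\]
Under the hypothesis of (c), dominated convergence in \eqref{mass} gives $\|w\|_{\infty,0}=o(V_T^*)$, and (c) follows.
\end{proof}

For the next lemma, let $v_x$ be real unit vectors in $\ell_2(\mathbb Z)$. For $i=1,\dots,m$, $m\ge2$, let $M_i$ be a finite measure, let $|\psi_i|\le1$, and define $Q_i,\tau_i$ as in \eqref{Q}. Give each vertex $i$ a positive even number of legs. A \emph{diagram} is a partition of all the legs into blocks of size at least two that connects the vertices. Its value is
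\[
S=\int\prod_{\text{blocks }P}\Bigl(\sum_t\prod_{\ell\in P}v_{x_{i(\ell)}}(t)\Bigr)\prod_i\psi_i(x_i)M_i(dx_i),
\]
where $i(\ell)$ is the vertex of the leg $\ell$. A block is \emph{large} if it has at least three legs.

\begin{lemma}\label{l2}
Suppose that $\|Q_i\|_\HS\le1$ and $\tau_i\le1$ for all $i$. Then:
\begin{enumerate}
\item[(a)] $|S|\le1$;
\item[(b)] if $m\ge3$, then $S^2\le\max_i\|Q_i\|_\op$;
\item[(c)] if there is a large block, then $S^2\le\max_i\tau_i$; if in addition $m=2$, then $S^2\le\max(\|Q_1\|_\op,\tau_2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a vertex and drop its index. Put $\varepsilon_x=\|v_x\|_{\ell_4}\le1$, and let $v_x^n$ denote the coordinatewise power. Then $|v_x(t)|\le\varepsilon_x$, and $\|v_x^n\|\le\varepsilon_x^2$ for $n\ge2$.

The map $U\phi=\int\phi(x)v_x\,dM$ satisfies $UU^*=Q$. Let $z_x$ take values in a Hilbert space. Applying $U$ to each coordinate of $v_x^{\otimes(n-1)}\otimes z_x$, and then restricting to a diagonal, we get
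\begin{equation}\label{bessel}
\Bigl\|\int v_x^n\otimes z_x\,dM\Bigr\|^2\le\|Q\|_\op\int\|z_x\|^2dM,\qquad n\ge1 .
\end{equation}

Call a block internal if it meets only one vertex, and external otherwise. An internal pair contributes the factor $1$. A large internal block contributes a factor of modulus at most $\varepsilon_x$. Absorb these factors into $\psi$. Suppose that the vertex has $n_1,\dots,n_s$ legs in its $s\ge1$ external blocks, and put
\[
G=\int\psi(x)\,v_x^{n_1}\otimes\dots\otimes v_x^{n_s}\,dM\in\ell_2(\mathbb Z^s).
\]
Then $S=\sum\prod_iG_i$, with one summation index for each external block. There are three types of vertex.
\begin{enumerate}
\item[(i)] There is no large internal block and all $n_j=1$. Then $s$ is even, and
$\|G\|^2\le\iint\langle v_x,v_{x'}\rangle^2\,dM\,dM=\|Q\|_\HS^2$.
\item[(ii)] There is a large internal block, or $s\ge2$ and some $n_j\ge2$. Then \eqref{bessel} applies with $\|z_x\|\le\varepsilon_x$, so $\|G\|^2\le\|Q\|_\op\tau$.
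\item[(iii)] In the remaining case $s=1$ and $n_1\ge2$, so $\|G\|\le\tau$.
\end{enumerate}

We need two more bounds. First, fixing one index of $G$ leaves an array of squared norm at most $\|Q\|_\op\tau$. For $s\ge2$ this follows from \eqref{bessel}, and for type (ii) it is already proved. For type (iii), use $|G(t)|\le\int v_x(t)^2dM\le\min(\|Q\|_\op,\tau)$. Second, splitting the indices into two nonempty groups turns $G$ into a matrix of operator norm at most $\|Q\|_\op$. Indeed, this matrix factors through $L_2(M)$, and \eqref{bessel} bounds each factor by $\|Q\|_\op^{1/2}$.

Now merge two vertices, say 1 and 2, by summing $G_1G_2$ over the blocks that meet these two vertices only. Let $\mathbf t$ collect the indices of the blocks that meet both of them and some other vertex. By the Cauchy--Schwarz inequality, the merged array has norm at most
\[
\sup_{\mathbf t}\|G_1(\mathbf t,\cdot)\|\,\|G_2\|\le\|G_1\|\,\|G_2\|.
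\]
Every remaining block still meets at least two vertices. Induction gives $|S|\le\prod\|G_i\|$, and the same argument for $|G_i|$ gives absolute convergence. This proves (a).

If some block meets three vertices, start by merging two of them. The bound for an array with one index fixed then proves (b) and (c). Assume therefore that every external block meets exactly two vertices.

If $m\ge3$, some vertex $i$ has two different neighbors. Merging it with one of them is a matrix multiplication, so $\|G_i\|$ can be replaced by $\|Q_i\|_\op$. This proves (b).

If there is a large block, some vertex is not of type (i), and $\|G_i\|^2\le\tau_i$ at that vertex. Finally, let $m=2$. If vertex 2 is not of type (i), then $S^2\le\tau_2$. If it is, there are at least two external blocks, so vertex 1 is of type (ii) and $S^2\le\|Q_1\|_\op$.
\end{proof}

The value $S$ is linear in each $M_i$. By Lemma \ref{l1}(a), we may therefore apply Lemma \ref{l2} after dividing $M_i$ by $CV_T[\varphi_i]$ or by any larger number.

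\begin{lemma}\label{l3}
Let the powers be admissible and the weights be nonzero elements of $L_1(\Lambda)$.
\begin{enumerate}
\item[(a)] $\var J_{k,T}(\varphi)\le CV_T^2$, and the variables $(J^\circ_{k,T}(\varphi)/V_T)^2$ are uniformly integrable. For integer $k$, every moment of $J^\circ_{k,T}(\varphi)/V_T$ is bounded.
\item[(b)] Suppose that $B=o(A^*)$ for each $(k_i,\varphi_i)$. Then the vector $(J^\circ_{k_i,T}(\varphi_i)/V_T^*[\varphi_i])_i$ is asymptotically normal along any subsequence on which its covariance matrix converges.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Integer powers.} Give vertex $i$ exactly $k_i$ legs with frequency $\lambda_i$ and $k_i$ legs with frequency $-\lambda_i$. By \cite{LS}, for $m\ge2$,
\begin{equation}\label{LS}
\cum(J_{k_1,T}(\varphi_1),\dots,J_{k_m,T}(\varphi_m))=\sum_{\text{diagrams}}\int_{\Lambda^m}\prod_PK(\text{frequencies in }P)\prod_i\varphi_i(\lambda_i)\,d\lambda_i .
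\end{equation}
Take $b_x=u_\lambda$. This function is real and even, so its Fourier coefficients are real. By \eqref{K},
\[
|K(\pm\lambda_1,\dots,\pm\lambda_r)|\le C(u_{\lambda_1}*\dots*u_{\lambda_r})(0)
=C'\prod_j\|u_{\lambda_j}\|\sum_t\prod_jv_{x_j}(t).
\]
Each term of \eqref{LS} is thus bounded by a constant times the value of its diagram with $\psi_i=1$. Part (a) follows from Lemmas \ref{l1}(a) and \ref{l2}(a). In (b), all cumulants of order at least three tend to zero by Lemmas \ref{l1}(c) and \ref{l2}(b).

\emph{Gaussian processes.} We may assume that $Y(t)=X(e^{it\,\cdot}f^{1/2})$. Here $X$ is a linear isometry from $L_2(\Lambda)$ to centered jointly Gaussian complex variables, and $X(b)$ is real when $b(-\gamma)=\overline{b(\gamma)}$. Then $\operatorname{Re}(e^{i\omega}Z(\lambda))=X(b_x)$ with
\begin{equation}\label{bx}
b_x(\gamma)=\tfrac12f^{1/2}(\gamma)\bigl(e^{i\omega}D(\lambda-\gamma)+e^{-i\omega}D(\lambda+\gamma)\bigr).
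\end{equation}
These functions have real Fourier coefficients and satisfy $|b_x|\le u_\lambda$.

For complex $z$ we have $|z|^{2k}=c_k\int|\operatorname{Re}(e^{i\omega}z)|^{2k}d\omega/2\pi$. Expand $c_k|y|^{2k}=\sum_{n\ge0}d_n\mathsf H_{2n}(y)$ in orthonormal Hermite polynomials. Then $\sum d_n^2<\infty$. Also $d_1>0$, since $E|\xi|^{2k}(\xi^2-1)=2kE|\xi|^{2k}$ for a standard normal $\xi$. We obtain the orthogonal expansion
\begin{equation}\label{herm}
J^\circ_{k,T}(\varphi)=\sum_{n\ge1}d_nU_n,\qquad U_n=\int\operatorname{sgn}\varphi(\lambda)\,\mathsf H_{2n}(X(v_x))\,dM .
\end{equation}
Since $E\mathsf H_{2n}(X(v_x))\mathsf H_{2n}(X(v_{x'}))=\langle v_x,v_{x'}\rangle^{2n}$, we have $EU_n^2\le\|Q\|_\HS^2$.

By the diagram formula, a joint cumulant of the $U_n$ is a fixed linear combination of values of diagrams whose blocks are external pairs. The argument for integer powers therefore applies to each partial sum of \eqref{herm}. The remainder after $n_0$ terms has variance at most $CV_T^2\sum_{n>n_0}d_n^2$. Letting $n_0\to\infty$ proves (a) and (b).
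\end{proof}

We record two more consequences of this expansion. They hold for Gaussian $Y$, every $k>0$ and $\varphi,\psi\ge0$:
\begin{equation}\label{pos}
\var J_{k,T}(\varphi)\ge d_1^2\|Q\|_\HS^2,\qquad \cov(J_{k,T}(\varphi),J_{k,T}(\psi))\ge0 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{t1}]
\emph{Truncation.} For $N\ge1$ put
\begin{equation}\label{split}
\varphi'=\varphi\,1\{|\varphi|\le N,\ \mathcal MF\le N\},\qquad \varphi''=\varphi-\varphi' .
\end{equation}
Then $W_\delta=W_\delta[\varphi']+W_\delta[\varphi'']$, and $\varphi''\to0$ almost everywhere as $N\to\infty$. If $[|\varphi'|]_\delta(\lambda)>0$, some point within $\delta$ of $\lambda$ has $\mathcal MF\le N$. Hence $W_\delta[\varphi']\le N(2N)^k$.

Assumption \ref{a2} passes to $\varphi''$ by domination. So $\limsup_TT^{1/2}V_T[\varphi'']\le C\|\varphi''F^k\|_2$, which tends to zero as $N\to\infty$. Similarly, if $W_\delta$ converges in $L_1$, Lemma \ref{l1}(a) gives
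\begin{equation}\label{wsmall}
\lim_{N\to\infty}\limsup_{T\to\infty}\|w[\varphi'']\|_1=0 .
\end{equation}
We also have $EI_T^k(\lambda)\le C\|u_\lambda\|^{2k}$ and $|\sigma(k,\varphi;l,\psi)|\le C\|\varphi F^k\|_2\|\psi F^l\|_2$. By Lemma \ref{l3}(a), it is therefore enough to prove (1) and (2) for bounded weights supported in the symmetric set $\Lambda_N=\{\mathcal MF\le N\}$. Constants may now depend on $N$.

\emph{Cumulants at fixed frequencies.} If $q\ge0$ and $\Phi\ge0$ decreases in $|\gamma|$, then $q*\Phi\le\|\Phi\|_1\mathcal Mq$. Apply this to $q=F^{r'/2}$, where $r'=r/(r-1)$. By Jensen's inequality and \eqref{D}, for $\lambda\in\Lambda_N$ and $L\ge0$,
\[
\bigl\|F^{1/2}D(\lambda-\cdot)1\{|\lambda-\cdot|\ge L/T\}\bigr\|_{r'}\le CT^{1/r-1/2}(1+L)^{-1/r}.
\]
Young's inequality in \eqref{K} now shows that, for $\lambda_j\in\Lambda_N$,
\begin{equation}\label{Kbound}
|K(\lambda_1,\dots,\lambda_r)|\le CT^{1-r/2}.
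\end{equation}
It also shows that the region where some $|\gamma_j-\lambda_j|>L/T$ contributes at most $CT^{1-r/2}L^{-1/r}$. In particular, $K=o(T^{1-r/2})$ when $\sum\lambda_j\ne0$. These facts persist when each $\lambda_j$ is shifted by a fixed multiple of $1/T$.

Let $\sum\lambda_j=0$. In the remaining region substitute $\gamma_j=\lambda_j+z_j/T$, $|z_j|\le L$. For $r=2$, we have $f_r(\gamma)\to f_r(\lambda_1,\dots,\lambda_r)$ in $L_1(dz)$ at Lebesgue points of $f$. For $r=4$, the same holds at almost every $(\lambda,-\lambda,\mu,-\mu)$. This follows from the continuity of $g_4$, the $L_2$ Lebesgue differentiation theorem for $a$, and Young's inequality. Thus $f_r$ may be replaced by this constant. Since
\[
\int_{\Sigma_r}\prod_jD(\lambda_j-\gamma_j)\,d\gamma=(2\pi)^{r/2-1}H_T^{-r/2}\sum_th^r(t/T)e^{-it\sum\lambda_j}
\]
for arbitrary $\lambda_j$, we obtain, for almost all $\lambda,\mu\in\Lambda_N$ and all $y,y'$,
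\begin{equation}\label{Klim}
\begin{gathered}
K(\lambda+y/T,-\lambda-y'/T)\to f(\lambda)\rho(y-y'),\qquad K(\lambda+y/T,\lambda+y'/T)\to0,\\
TK(\lambda,-\lambda,\mu,-\mu)\to e_1f_4(\lambda,-\lambda,\mu,-\mu).
\end{gathered}
\end{equation}
So $Z(\lambda)$ converges in law to a circular complex normal variable of variance $f(\lambda)$, and its moments are bounded uniformly on $\Lambda_N$. This proves (1).

\emph{Covariance in the Gaussian case.} Split the integral for $K(\lambda,-\mu)$ according to whether $\gamma$ is closer to $\lambda$ or to $\mu$. On each part, one kernel is evaluated at distance at least $|\lambda-\mu|/2$ from zero. Apply the maximal function bound to the other kernel. For $\lambda,\mu\in\Lambda_N$ this gives
\begin{equation}\label{decay}
|K(\lambda,-\mu)|\le C(1+T|\lambda-\mu|)^{-\nu}\log(2+T|\lambda-\mu|).
\end{equation}
Put $R_T(\lambda,\mu)=\cov(I_T^k(\lambda),I_T^l(\mu))$ and $s=\min(k,l,1)$. The Hermite expansion bounds $|R_T|$ by the average over the angles of
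\[
C\|b_x\|^{2k}\|b_{x'}\|^{2l}\langle v_x,v_{x'}\rangle^2\le C|\langle b_x,b_{x'}\rangle|^{2s}
\le C\bigl(|K(\lambda,\mu)|+|K(\lambda,-\mu)|\bigr)^{2s}.
\]
Since $R_T$ is even in $\mu$,
\[
T\cov(J_{k,T}(\varphi),J_{l,T}(\psi))=T\iint_{|\lambda-\mu|<|\lambda+\mu|}\varphi(\lambda)\{\psi(\mu)+\psi(-\mu)\}R_T(\lambda,\mu)\,d\lambda\,d\mu .
\]
Substitute $\mu=\lambda+y/T$. By \eqref{decay} and $2s\nu>1$, the integrand has an integrable majorant. By \eqref{Klim}, for almost every $\lambda$,
\[
R_T(\lambda,\lambda+y/T)\to f^{k+l}(\lambda)\,\Gamma(k+1)\Gamma(l+1)\sum_{n\ge1}\binom kn\binom ln\rho^{2n}(y).
\]
Here we used two classical facts about Laguerre polynomials. The first is the expansion $z^k=\Gamma(k+1)\sum_n(-1)^n\binom knL_n(z)$. The second is that $EL_n(|\zeta|^2)L_{n'}(|\zeta'|^2)=1_{n=n'}|\rho|^{2n}$ for jointly circular standard normal variables with correlation $\rho$. Dominated convergence and the continuity of translations in $L_1$ now give (2).

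\emph{Covariance in the general case.} In \eqref{LS}, the diagrams without large blocks give the covariance for the Gaussian process with density $f$, which we have just found. By \eqref{Kbound}, a diagram with $k+l-j$ blocks contributes $O(T^{-j})$. Thus only $j=1$ remains.

For $j=1$, the integrand multiplied by $T$ is bounded. It tends to zero almost everywhere unless the frequencies in every block sum to zero identically. This requires one block $(\lambda,-\lambda,\mu,-\mu)$, all the others being $(\lambda,-\lambda)$ or $(\mu,-\mu)$. There are $k\,k!\,l\,l!$ such diagrams, and \eqref{Klim} gives the last term of \eqref{sigma}.

\emph{Normality.} We return to the original weights. For $|y-\lambda|\le\delta$ we have $W_\delta(\lambda)\le CW_{2\delta}(y)$. By uniform integrability,
\[
B^2(\delta)\le C\sup_\lambda\int_{|y-\lambda|\le\delta}W_{2\delta}^2(y)\,dy\to0 .
\]
For a nonzero weight, $T^{1/2}V_T^*$ has a finite positive limit. Hence (3) follows from (2) and Lemma \ref{l3}(b).
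\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Write $J=J_{k,T}(\varphi)$, and let $\tilde J$ be the same functional of the Gaussian process with density $f$. Since $f\asymp F$, the quantities $W_\delta,A,B,V_T$ of the two processes are comparable.

\emph{A lower bound.} Put $k_0=\min(k,1)$. We show that
\begin{equation}\label{lower}
A\bigl(1/(2T)\bigr)\le C\,(T\var\tilde J)^{k_0/2}\,(T^{1/2}V_T)^{1-k_0}.
\end{equation}
We work with the Gaussian process and the family \eqref{bx}. Let $\delta=1/(2T)$ and $\Delta_y=[y-\delta,y+\delta]$. Let $\chi_y$ be $f^{1/2}1_{\Delta_y}$ normalized in $L_2$, or zero if this function vanishes. By \eqref{D},
\begin{equation}\label{test}
\langle f^{1/2}D(\lambda-\cdot),\chi_y\rangle\ge c[f]_\delta^{1/2}(y),\qquad \lambda\in\Delta_y .
\end{equation}
For any $z,z'$, we have $|e^{i\omega}z+e^{-i\omega}z'|\ge|z|$ on at least half of the circle. Therefore
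\[
c\,\delta W_\delta(y)\le\int_{\lambda\in\Delta_y}|\langle v_x,\chi_y\rangle|^{2k}dM
\le\langle Q\chi_y,\chi_y\rangle^{k_0}\Bigl(\int_{\Delta_y}w\Bigr)^{1-k_0}.
\]
The last step is H\"older's inequality for $k<1$, and uses $|\langle v_x,\chi_y\rangle|\le1$ for $k\ge1$.

Vectors $\chi_y$ with centers at least $2\delta$ apart are orthogonal. Hence $\int\langle Q\chi_y,\chi_y\rangle^2dy\le C\delta\|Q\|_\HS^2$. Also $\int(\int_{\Delta_y}w)^2dy\le C\delta\|w\|_{2,0}^2$. Take $L_2$ norms in $y$ and apply H\"older's inequality, \eqref{pos} and Lemma \ref{l1}(a). This gives \eqref{lower}.

\emph{Comparison with the Gaussian process.} We next show that, if $A$ is unbounded, the cumulants of every order $m\ge2$ satisfy
\begin{equation}\label{univ}
\cum_m(J)-\cum_m(\tilde J)=o\bigl((V_T^*)^m\bigr).
\end{equation}
Only integer $k$ needs proof. For any $L$,
\[
\|W_\delta\|_1\le2\pi L+A(\delta)\,\bigl|\{\mathcal M\varphi\,(\mathcal MF)^k>L\}\bigr|^{1/2}.
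\]
The measure on the right tends to zero as $L\to\infty$, and $A^*(1/T)\to\infty$. Lemma \ref{l1}(a) therefore gives $\|w\|_1=o(A^*(1/T))$, and Lemma \ref{l1}(b) gives $\tau=o(V_T^*)$. The left side of \eqref{univ} is the sum of those terms of \eqref{LS} that have a large block. So Lemma \ref{l2}(c) proves \eqref{univ}.

\emph{Proof of (1).} If $A$ is bounded, Lemma \ref{l3}(a) gives $\var J=O(1/T)$, and this implies tightness.

If $A$ is unbounded, there are $\delta\to0$ with $A(\delta)\ge A^*(\delta)/2$. For $T=\lfloor1/(2\delta)\rfloor$ we then have $A(1/(2T))\ge cA^*(1/T)$. By \eqref{lower} and \eqref{univ}, $\var J\ge c(V_T^*)^2$ along this sequence. The uniform integrability in Lemma \ref{l3}(a) yields $P(|J^\circ|>c'V_T^*)\ge c'$. Since $T^{1/2}V_T^*\to\infty$, tightness fails.

\emph{Proof of (2).} One direction is Theorem \ref{t1}. Assume the stated convergence. By (1), $A$ is bounded, and by uniform integrability $T\var J\to\sigma(\varphi):=\sigma(k,\varphi;k,\varphi)$. Let $\tilde\sigma(\varphi)$ be the same expression without the $f_4$ term. We claim that $T\var\tilde J\to\tilde\sigma(\varphi)$.

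Again only integer $k$ matters. Let $\mathcal N(\cdot,\cdot)$ be the symmetric bilinear part of the covariance \eqref{LS} formed by the diagrams with a large block. Split $\varphi$ as in \eqref{split}. By Theorem \ref{t1},
\[
\lim_N\lim_TT\mathcal N(\varphi',\varphi')=\sigma(\varphi)-\tilde\sigma(\varphi).
\]
Since $A$ is bounded, $W_\delta$ converges in $L_1$, so \eqref{wsmall} holds. Lemma \ref{l1}(b) then gives $\lim_N\limsup_TT^{1/2}\tau[\varphi'']=0$. Lemma \ref{l1}(c) gives $T^{1/2}\|Q[\varphi']\|_\op\to0$ for each $N$. Moreover, $V_T[\varphi']$ and $V_T[\varphi'']$ are at most $CT^{-1/2}$, uniformly in $N$. By Lemma \ref{l2}(c), both $T\mathcal N(\varphi',\varphi'')$ and $T\mathcal N(\varphi'',\varphi'')$ vanish in the iterated limit. This proves the claim.

By the second inequality in \eqref{pos},
\[
\limsup_TT\var\tilde J(\varphi'')\le\tilde\sigma(\varphi)-\tilde\sigma(\varphi'),
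\]
and the right side tends to zero as $N\to\infty$. Apply \eqref{lower} to $\varphi''$ with $T=\lfloor1/(2\delta)\rfloor$. We get $\lim_N\limsup_{\delta\to0}\|W_\delta[\varphi'']\|_2=0$. For each $N$, $W_\delta[\varphi']$ converges boundedly almost everywhere. Assumption \ref{a2} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
Now $A(1/(2T))\ge cA^*(1/T)$ for all large $T$. By \eqref{lower}, \eqref{univ} and Lemma \ref{l3}(a),
\[
s_T^2:=\var J\sim\var\tilde J\asymp(V_T^*)^2\asymp T^{-1}A^2(1/T).
\]
If $B/A\to0$, Lemma \ref{l3}(b) gives asymptotic normality.

Conversely, let $J^\circ/s_T$ be asymptotically standard normal. If $Y$ is not Gaussian, Lemma \ref{l3}(a) shows that all moments converge. By \eqref{univ}, the standardized $\tilde J$ is then asymptotically normal too. So we may assume that $Y$ is Gaussian.

Suppose that $B(\delta')\ge cA(\delta')$ along a sequence $\delta'\to0$. Take $T=\lfloor1/(2\delta')\rfloor$ and $\delta=1/(2T)$. Then $\delta W_\delta(y)\ge cs_T$ for some $y$. By \eqref{test}, either the real or the imaginary part of $X(\chi_y)$, once normalized, is a standard normal variable $\xi$ such that
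\[
\int_{\Delta_y}\varphi(\lambda)|r_\lambda|^{2k}d\lambda\ge cs_T,\qquad r_\lambda=EZ(\lambda)\xi .
\]
Put
\[
\Psi_\lambda(t)=E\bigl|tr_\lambda+Z(\lambda)-r_\lambda\xi\bigr|^{2k},\qquad
\Psi(t)=\int\varphi(\lambda)\Psi_\lambda(t)\,d\lambda-EJ .
\]
Then $\Psi(\xi)=E(J^\circ\mid\xi)$. Each $\Psi_\lambda$ is even and convex, and hence nondecreasing in $|t|$. It is at least $|tr_\lambda|^{2k}$ by Jensen's inequality, and at most $C\|u_\lambda\|^{2k}$ for $|t|\le1$.

Since $E\Psi^2(\xi)\le s_T^2$, there is $t_0\in[0,1]$ with $|\Psi(t_0)|\le Cs_T$. Also $\int_{\Delta_y}w\le Cs_T$ by Lemma \ref{l1}(a). For $|t|\ge1$ it follows that
\[
\Psi(t)\ge\Psi(t_0)+\int_{\Delta_y}\varphi(\lambda)\{\Psi_\lambda(t)-\Psi_\lambda(t_0)\}\,d\lambda\ge(c|t|^{2k}-C)s_T .
\]
By the conditional Jensen inequality, for all large $z$,
\[
E(J^\circ/s_T-z)_+\ge P\bigl(c|\xi|^{2k}\ge C+z+1\bigr)\ge\exp(-C'z^{1/k}).
\]
As $T\to\infty$, the left side tends to $E(\xi-z)_+\le e^{-z^2/2}$. Since $1/k<2$, this is a contradiction.
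\end{proof}

\begin{proof}[Proof of Theorem \ref{t4}]
Fix $L\ge1$ and let $\varphi_L=\varphi1\{|\lambda|>L/T\}$. For $\delta\le\pi$,
\[
W_\delta[\varphi_L](\lambda)\le C(|\lambda|+\delta)^{-\vartheta}1\{|\lambda|+\delta\ge L/T\},
\]
and for $\delta>\pi$ this function is bounded by a constant. So $\|W_\delta[\varphi_L]\|_2\le C(L/T)^{1/2-\vartheta}$ for all $\delta$ when $T\ge L$. Lemma \ref{l3}(a) gives
\begin{equation}\label{tail}
\var\bigl(T^{1-\vartheta}J_{k,T}(\varphi_L)\bigr)\le CL^{1-2\vartheta}.
\end{equation}
With $\mathcal Z_T(y)=T^{-\alpha/2}Z(y/T)$, the remaining part is
\[
T^{1-\vartheta}J_{k,T}(\varphi-\varphi_L)=\int_{-L}^LT^{-\beta}\varphi(y/T)|\mathcal Z_T(y)|^{2k}dy .
\]

Substitute $\gamma=z/T$ in \eqref{K}. The covariances of $\mathcal Z_T$ converge to those of $\mathcal Z$ by dominated convergence, with majorant $C_L|z|^{-\alpha}(1+|z|)^{-2}$. For $|y|\le L$, \eqref{D} gives
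\[
\|u_{y/T}\|_2\le C_LT^{\alpha/2},\qquad \|u_{y/T}\|_1\le C_LT^{(\alpha-1)/2}\log T .
\]
By Young's inequality, the higher cumulants of $\mathcal Z_T$ tend to zero. Thus its finite-dimensional distributions converge, and its moments are bounded uniformly on $[-L,L]$.

We may replace $T^{-\beta}\varphi(y/T)$ by its $L_1[-L,L]$ limit $|y|^{-\beta}$. Approximate the resulting integral by an average over $n$ independent points with density proportional to $|y|^{-\beta}$. The mean square error is $O(1/n)$, uniformly in $T$, and the same holds for $\mathcal Z$. Hence the integrals converge in law, and their means converge.

By \eqref{tail} and Fatou's lemma, the centered limit integrals are Cauchy in mean square as $L\to\infty$. The same bound allows us to let $L\to\infty$ in the convergence in law.

The limit depends only on $h,k,\alpha,\beta$. Take the Gaussian process with $f=|\lambda|^{-\alpha}$, and the weight $\varphi=|\lambda|^{-\beta}$. For $k>1/2$, Theorem \ref{t3}, Remark \ref{r2}(c) and Lemma \ref{l3}(a) show that the limit is neither degenerate nor normal.
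\end{proof}

\begin{proof}[Proof of the bound in Remark \ref{r3}]
For $\lambda\in[2,3]$, the functions \eqref{bx} satisfy $\|b_x\|^2\le C/T$. Testing $Q$ on the function $e^{iT\gamma}f^{1/2}(\gamma)$ gives
\[
\|Q\|_\HS\ge cT^{1-k}\int_2^3|EZ(\lambda)Y(T)|^2d\lambda .
\]
The functions $T^{1/2}|EZ(\lambda)Y(T)|$ converge uniformly to a positive multiple of
$|\sum_{t\ge0}e^{it\lambda}EY(0)Y(t)|$. This is the modulus of a nonzero function in the Hardy space $H^2$, so it is positive almost everywhere. Hence $\|Q\|_\HS\ge cT^{-k}$, and \eqref{pos} gives the bound.
\end{proof}

\end{document}
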